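\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathfrak d}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the convergence rates of Halpern iterations\\
under H\"older error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barros, Guigues, Behling and Santos proved that the Halpern iteration
$x_{k+1}=\alpha_kx_0+(1-\alpha_k)Tx_k$, driven by an operator with a local
decrease property, converges to the projection of $x_0$ onto an intersection of
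closed convex sets in $\RR^n$. Under a H\"older error bound with exponent
$\gamma$, they obtained the rate $\mathcal O(\alpha_k^{\gamma/(2-\gamma)})$ for
the distance to the intersection, and deduced from it the rate
$\mathcal O(\alpha_k^{\gamma/(4-2\gamma)})$ for the norm error. We give short,
self-contained proofs of all three results. When the error is measured at $Tx_k$
instead of $x_k$, its square obeys a linear recursion whose remainder is bounded
by maximizing a function of one variable. The norm-error rate then follows with no
prior estimate of feasibility, under weaker conditions on the stepsizes and with a
smaller constant.
\end{abstract}

\section{Introduction}

The Best Approximation Problem asks for the point nearest to a given one among
those that satisfy several convex constraints. Let $U_1,\dots,U_m$ be closed
convex subsets of the Euclidean space $\RR^n$ whose intersection $S$ is nonempty,
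and let $x\in\RR^n$. The problem is to compute the solution $s^\star:=P_S(x)$ of
\begin{equation}\label{BAP}
\min_{s\in S}\|s-x\|. \tag{BAP}
\end{equation}
Halpern's method \cite{Halpern} does so by repeatedly averaging the anchor $x$
with the output of an operator $T$ whose fixed-point set is $S$:
\begin{equation}\label{eq:halpern}
x_{k+1}=\alpha_kx+(1-\alpha_k)Tx_k,\qquad x_0=x,\qquad \alpha_k\in[0,1].
\end{equation}

Barros, Guigues, Behling and Santos \cite{BGBS} analyzed \eqref{eq:halpern} for
operators that reduce the squared distance to each point of $S$ by at least $c_0$
times the square of the largest constraint violation. Such operators need not be
nonexpansive, or even continuous. They proved that $x_k\to s^\star$
\cite[Theorem~3.3]{BGBS}. Under a H\"older error bound with exponent $\gamma$ and
constant $c$, they found a rate for $\dist(x_k,S)$ \cite[Theorem~3.4]{BGBS} and
then their main result \cite[Theorem~3.5]{BGBS}:
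\begin{equation}\label{eq:target}
\limsup_k\frac{\|x_k-s^\star\|}{\alpha_k^{\gamma/(4-2\gamma)}}
\le
\frac{c_0^{-\gamma/(4-2\gamma)}\,[2c\dist(x,S)]^{1/(2-\gamma)}}
{\bigl(2-\frac{\gamma}{2-\gamma}L\bigr)^{1/2}},
\qquad
L:=\limsup_k\Bigl(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Bigr).
\end{equation}

Their proof of \eqref{eq:target} has two stages. The first extracts the rate of
$\dist(x_k,S)$ from a nonlinear recursion, and the second inserts that rate into a
recursion for $\|x_k-s^\star\|^2$. We show that the first stage can be omitted.
The averaging step that produces $x_{k+1}$ adds to the squared error at most a
multiple of $\alpha_kt$, where $t=\dist(x_{k+1},S)$. The \emph{next} application
of $T$ subtracts at least a multiple of $t^{2/\gamma}$, with the same $t$. The net
effect is at most $\mathcal O(\alpha_k^{2/(2-\gamma)})$ whatever the value of $t$,
so there is no need to estimate $t$. To bring the two terms into one inequality,
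we follow the points $Tx_k$.

\paragraph{Related work.}
For nonexpansive $T$, convergence of \eqref{eq:halpern} goes back to Halpern
\cite{Halpern} and Wittmann \cite{Wittmann}, and rates for the residual
$\|x_k-Tx_k\|$ are given in \cite{SabachShtern,Lieder,HeDong}. In the
quasi-nonexpansive setting, convergence proofs commonly rely on a subsequence
lemma, such as that of Maing\'e \cite{Mainge} or \cite[Lemma~3.1]{BGBS}. The only
earlier proof of \eqref{eq:target} known to us is the one in \cite{BGBS}. We keep
its elementary one-step estimates, and we prove them again below.

The devices that shorten the argument come from neighboring subjects. Offsetting
an infeasibility term against the progress of a feasibility step is familiar from
the analysis of random projection methods under linear regularity, by Nedi\'c
\cite{Nedic} and by Wang and Bertsekas \cite{WangBertsekas}. Our one-variable
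maximization is the conjugate-function estimate used for penalty schemes by
Attouch and Czarnecki \cite{AC} and Peypouquet \cite{Peypouquet}; its H\"older
form is displayed in \cite[(10) and (13)]{BCCH}. The points $y_k=Tx_k$ satisfy
$y_{k+1}=T(\alpha_kx+(1-\alpha_k)y_k)$, a form of Halpern's method studied by Xu
\cite{XuAlt}. Treating iterates near to and far from a target set separately, as
in our proof of convergence, is also an established technique in finite
dimensions; compare \cite{YamadaOgura,Cabot}.

Our one lemma on sequences is a version of Chung's lemma \cite{Chung}. Jiang, Li,
Milzarek and Qiu \cite[Theorem~2.1 and Corollary~2.6]{JLMQ} carry out essentially
the same computation, and they also reduce recursions with a power nonlinearity to
linear ones \cite[Section~3.2]{JLMQ}.

The contribution of this paper is to arrange these devices so that most of the
original analysis becomes unnecessary.
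\begin{itemize}
\item \textbf{A direct proof of the norm-error rate.}
In \cite{BGBS}, the bound \eqref{eq:target} rests on Theorem~3.4 and on
Lemmas~2.8 and~2.11--2.13, one of which invokes a lemma of Xu \cite{Xu}.
Convergence requires Lemmas~2.1 and~3.1 as well. Here two lemmas of a few lines
each serve all three theorems, and no theorem depends on another. We extract no
subsequences and use no arguments by contradiction.
\item \textbf{Slightly stronger statements.}
The hypothesis $\alpha_k/\alpha_{k+1}\to1$ is dropped, and $L<2$ is relaxed. The
constant in \eqref{eq:target} is reduced, by a factor of two when $\gamma=1$. For
$\alpha_k=1/k$ we obtain a bound that holds at every iteration.
\end{itemize}

Section~\ref{sec:prel} states the assumptions and proves the two lemmas.
Section~\ref{sec:main} proves convergence and the two rates. A reader interested
only in \eqref{eq:target} can pass from Section~\ref{sec:prel} directly to
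Theorem~\ref{thm:norm}.

\section{Preliminaries}\label{sec:prel}

In what follows $(x_k)$ is generated by \eqref{eq:halpern}, and
\[
\dd(z):=\dist(z,S),\qquad
\delta(z):=\max_{1\le i\le m}\dist(z,U_i),\qquad
D:=\dd(x)=\|x-s^\star\|.
\]
The functions $\dd$ and $\delta$ are convex and continuous, and both vanish
exactly on $S$. The condition on the operator is that of
\cite[Assumption~2.3]{BGBS}.

\begin{assumption}[Local decrease]\label{ass:T}
There is $c_0>0$ such that $T:\RR^n\to\RR^n$ satisfies
\begin{equation}\label{eq:T}
\|Tz-s\|^2\le\|z-s\|^2-c_0\,\delta(z)^2
\qquad\text{for all } z\in\RR^n,\ s\in S.
\end{equation}
\end{assumption}

Our first lemma combines one averaging step with the application of $T$ that
follows it.

\begin{lemma}[One-step estimate]\label{lem:step}
Let Assumption~\ref{ass:T} hold, and put $u_k:=\|Tx_k-s^\star\|^2$. Then, for all
$k\ge0$,
\begin{gather}
\|x_{k+1}-s^\star\|\le\alpha_kD+(1-\alpha_k)\sqrt{u_k}\le D,\label{eq:back}\\
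u_{k+1}\le(1-\alpha_k)^2u_k+R_k,
\qquad\text{where}\quad
R_k:=2\alpha_kD\,\dd(x_{k+1})-c_0\,\delta(x_{k+1})^2.\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
Translate so that $s^\star=0$; then $\|x\|=D$. The first inequality in
\eqref{eq:back} is the triangle inequality. The second follows by induction,
because $\sqrt{u_k}\le\|x_k\|$ by \eqref{eq:T}.

Since $P_S(x)=0$, we have $\langle x,s\rangle\le0$ for all $s\in S$. Hence
$\langle x,z\rangle\le\langle x,z-P_S(z)\rangle\le D\,\dd(z)$ for every $z$, and
\[
(1-\alpha_k)^2u_k=\|x_{k+1}-\alpha_kx\|^2
\ge\|x_{k+1}\|^2-2\alpha_k\langle x,x_{k+1}\rangle
\ge\|x_{k+1}\|^2-2\alpha_kD\,\dd(x_{k+1}).
\]
By \eqref{eq:T}, $\|x_{k+1}\|^2\ge u_{k+1}+c_0\,\delta(x_{k+1})^2$. This gives
\eqref{eq:key}.
\end{proof}

By \eqref{eq:back}, the iterates lie in the closed ball $B$ with center $s^\star$
and radius $D$. If $D=0$ they all equal $s^\star$ and the results of
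Section~\ref{sec:main} are trivial, so we assume $D>0$ from now on.

The rates require two more assumptions, one on the sets and one on the stepsizes.

\begin{assumption}[H\"older error bound]\label{ass:EB}
There are $\gamma\in(0,1]$ and $c>0$ such that
$\dd(x_k)\le c\,\delta(x_k)^\gamma$ for all large $k$.
\end{assumption}

This holds, with the same $c$, if $\dd\le c\,\delta^\gamma$ on a compact set
containing the iterates. In particular it holds for every $\gamma$--H\"older
regular collection $\{U_i\}$ in the sense of \cite[Definition~2.7]{BGBS}, that is,
one admitting such a bound on each compact set. We write
\[
p:=\frac{\gamma}{2-\gamma}\in(0,1],\qquad \kappa:=\frac{c_0}{c^{2/\gamma}}.
\]
Since $2/\gamma=1+1/p$, Assumption~\ref{ass:EB} reads
\begin{equation}\label{eq:EB}
c_0\,\delta(x_k)^2\ge\kappa\,\dd(x_k)^{1+1/p}\qquad\text{for all large }k.
\end{equation}

\begin{assumption}[Stepsizes]\label{ass:alpha}
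We have $\alpha_k\in(0,1]$, $\alpha_k\to0$ and
$L:=\limsup_k\,(1/\alpha_{k+1}-1/\alpha_k)<\infty$.
\end{assumption}

This is weaker than \cite[Assumption~2.10]{BGBS}, which also asks that $L<2$ and
$\alpha_k/\alpha_{k+1}\to1$. Note that $L\ge0$, because $1/\alpha_k\to\infty$. For
any $\ell>L$ we eventually have $1/\alpha_{k+1}\le1/\alpha_k+\ell$. Thus
$1/\alpha_k=\mathcal O(k)$, so $\sum_k\alpha_k=\infty$, and Bernoulli's inequality
gives
\begin{equation}\label{eq:slow}
\alpha_{k+1}^p\ge(1+\ell\alpha_k)^{-p}\,\alpha_k^p\ge(1-p\ell\alpha_k)\,\alpha_k^p
\qquad\text{for all large }k.
\end{equation}

The second lemma is of Chung's type \cite{Chung,JLMQ}. It says that a sequence
that is repeatedly averaged with a slowly decreasing target keeps pace with that
target.

\begin{lemma}[Comparison]\label{lem:chung}
Let $\theta\in[0,1)$ and $\sum_k\nu_k=\infty$. Suppose that for all large $k$ we
have $a_k\ge0$, $w_k>0$, $\nu_k\in[0,1]$ and
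\[
a_{k+1}\le(1-\nu_k)a_k+\nu_kw_k,\qquad w_{k+1}\ge(1-\theta\nu_k)w_k.
\]
Then $\limsup_k a_k/w_k\le1/(1-\theta)$.
\end{lemma}

\begin{proof}
Divide the first inequality by the second and subtract $1/(1-\theta)$ to get
\[
\frac{a_{k+1}}{w_{k+1}}-\frac1{1-\theta}
\le q_k\Bigl(\frac{a_k}{w_k}-\frac1{1-\theta}\Bigr),
\qquad q_k:=\frac{1-\nu_k}{1-\theta\nu_k}.
\]
Now iterate from a large index $k_0$. Since $0\le q_k\le1-(1-\theta)\nu_k$ and
$\sum_k\nu_k=\infty$, the products $q_{k_0}\cdots q_k$ tend to $0$, and the claim
follows.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Global convergence}

Without any error bound, compactness of $B$ is enough to control the remainder in
\eqref{eq:key}. This yields \cite[Theorem~3.3]{BGBS}.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass:T} hold, and let $(\alpha_k)\subset[0,1]$ satisfy
$\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then $x_k\to P_S(x)$.
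\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. The compact set $K:=\{z\in B:\dd(z)\ge\varepsilon\}$ is
disjoint from $S$, so $\delta\ge\eta$ on $K$ for some $\eta>0$. If $x_{k+1}\in K$,
then $R_k\le2\alpha_kD^2-c_0\eta^2$, which is negative for large $k$. If
$x_{k+1}\notin K$, then $R_k\le2\alpha_kD\varepsilon$. In either case
\eqref{eq:key} gives, for large $k$,
\[
u_{k+1}\le(1-\alpha_k)u_k+\alpha_k\cdot2D\varepsilon.
\]
Lemma~\ref{lem:chung} with $\nu_k=\alpha_k$, $w_k=2D\varepsilon$ and $\theta=0$
shows that $\limsup_ku_k\le2D\varepsilon$. Hence $u_k\to0$, and $x_k\to s^\star$
by \eqref{eq:back}.
\end{proof}

\subsection{Rates of convergence under a H\"older error bound}

We first recover the feasibility rate \cite[Theorem~3.4]{BGBS}, although it is not
used afterwards. The recursion \eqref{eq:nonlinear} below and the use of a tangent
line both appear in \cite{BGBS}. There the tangent is taken after the sequence has
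been rescaled and shown to be bounded. Taking it first removes the need to prove
boundedness.

\begin{theorem}[Feasibility rate]\label{thm:dist}
Let Assumptions~\ref{ass:T}, \ref{ass:EB} and~\ref{ass:alpha} hold, with
$c_0\le1\le c$. Then
\[
\limsup_k\frac{\dd(x_k)}{\alpha_k^{p}}\le\Bigl(\frac{2D}{\kappa}\Bigr)^{p}
=\Bigl(\frac{2c^{2/\gamma}\,\dd(x)}{c_0}\Bigr)^{\gamma/(2-\gamma)}.
\]
\end{theorem}

\begin{proof}
Write $d_k:=\dd(x_k)$ and let $k$ be large. By \eqref{eq:T} with $s=P_S(x_k)$ and
by \eqref{eq:EB}, we have $\dd(Tx_k)^2\le d_k^2-\kappa d_k^{1+1/p}$. Convexity of
$\dd$ and the inequality $\sqrt{1-r}\le1-r/2$ for $r\le1$ then give
\begin{equation}\label{eq:nonlinear}
d_{k+1}\le\alpha_kD+\dd(Tx_k)\le\alpha_kD+d_k-\tfrac\kappa2\,d_k^{1/p}.
\end{equation}
At the point $w_k:=(2\alpha_kD/\kappa)^p$, the convex function
$t\mapsto\frac\kappa2t^{1/p}$ has value $\alpha_kD$ and slope
$\nu_k:=\alpha_kD/(pw_k)$. Thus
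$\frac\kappa2d_k^{1/p}\ge\alpha_kD+\nu_k(d_k-w_k)$, and \eqref{eq:nonlinear}
implies
\[
d_{k+1}\le(1-\nu_k)d_k+\nu_kw_k.
\]
Here $\nu_k=\kappa/2\le1$ if $p=1$, and $\nu_k\to0$ if $p<1$. Moreover
$\alpha_k/\nu_k=pw_k/D\to0$. Therefore $\sum_k\nu_k=\infty$ and, for any fixed
$\theta\in(0,1)$, \eqref{eq:slow} gives $w_{k+1}\ge(1-\theta\nu_k)w_k$ for large
$k$. Apply Lemma~\ref{lem:chung} and let $\theta\downarrow0$ to obtain
$\limsup_kd_k/w_k\le1$.
\end{proof}

We come to the main theorem. Its proof uses only the material of
Section~\ref{sec:prel}.

\begin{theorem}[Norm-error rate]\label{thm:norm}
Let Assumptions~\ref{ass:T}, \ref{ass:EB} and~\ref{ass:alpha} hold, with $pL<2$
(as is the case when $L<2$). Then
\begin{equation}\label{eq:main}
\limsup_k\frac{\|x_k-P_S(x)\|}{\alpha_k^{p/2}}\le\sqrt{\frac{M}{2-pL}},
\qquad\text{where}\quad
M:=(2-\gamma)D\Bigl(\frac{\gamma D}{\kappa}\Bigr)^{p}.
\end{equation}
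In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:EB}, for large $k$,
\[
R_k\le\max_{t\ge0}\bigl(2\alpha_kDt-\kappa t^{1+1/p}\bigr)=M\alpha_k^{1+p},
\]
the maximum being attained where $\kappa t^{1/p}=\gamma\alpha_kD$. So
\eqref{eq:key} gives
\begin{equation}\label{eq:linear}
u_{k+1}\le(1-\alpha_k)^2u_k+M\alpha_k^{1+p}.
\end{equation}
Choose $\ell>L$ and $\mu$ with $p\ell<\mu<2$. For large $k$ we have
$(1-\alpha_k)^2\le1-\mu\alpha_k$. By \eqref{eq:linear} and \eqref{eq:slow},
Lemma~\ref{lem:chung} applies to $(u_k)$ with $\nu_k=\mu\alpha_k$,
$w_k=M\alpha_k^p/\mu$ and $\theta=p\ell/\mu$. It yields
\[
\limsup_k\frac{u_k}{\alpha_k^p}\le\frac{M}{\mu-p\ell}.
\]
We return to the iterates by means of \eqref{eq:back} and \eqref{eq:slow}:
\[
\limsup_k\frac{\|x_{k+1}-s^\star\|}{\alpha_{k+1}^{p/2}}
\le\limsup_k\frac{D\alpha_k^{1-p/2}+\sqrt{u_k/\alpha_k^p}}{\sqrt{1-p\ell\alpha_k}}
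\le\sqrt{\frac{M}{\mu-p\ell}}.
\]
Letting $\ell\downarrow L$ and $\mu\uparrow2$ proves \eqref{eq:main}. Finally,
$M\le2D(2D/\kappa)^p=c_0^{-p}(2cD)^{2/(2-\gamma)}$ and $p/2=\gamma/(4-2\gamma)$,
so \eqref{eq:main} implies \eqref{eq:target}.
\end{proof}

The constant in \eqref{eq:main} is that of \eqref{eq:target} multiplied by
$\sqrt{(1-\gamma/2)(\gamma/2)^p}<1$. Under linear regularity ($\gamma=1$) it
equals $c\,\dd(x)/\sqrt{c_0(2-L)}$, half of the value in \eqref{eq:target}.

For harmonic stepsizes the recursion \eqref{eq:linear} telescopes, and even
Lemma~\ref{lem:chung} can be dispensed with.

\begin{corollary}[Harmonic stepsizes]\label{cor:harmonic}
Let Assumption~\ref{ass:T} hold, let the inequality in Assumption~\ref{ass:EB}
hold for every $k$, and take $\alpha_k=1/k$ for $k\ge1$. Then
\[
\|x_{k+1}-P_S(x)\|\le\frac Dk+\sqrt{\frac{M}{2-p}}\;k^{-p/2}
\qquad\text{for all }k\ge1.
\]
Thus the error is at most $\varepsilon$ after
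$\mathcal O(\varepsilon^{-(4/\gamma-2)})$ iterations.
\end{corollary}

\begin{proof}
Now \eqref{eq:linear} holds at every index $j\ge1$, and it reads
$j^2u_{j+1}\le(j-1)^2u_j+Mj^{1-p}$. Summing over $1\le j<k$ gives
$(k-1)^2u_k\le M\int_0^kt^{1-p}\,dt=Mk^{2-p}/(2-p)$. Substitute this into
\eqref{eq:back}.
\end{proof}

\begin{remark}[Operators covered]
The proofs use \eqref{eq:T} only at the points $z=x_k$. They therefore remain
valid when $Tx_k$ is replaced by $T_kx_k$, for operators $T_k$ that satisfy
\eqref{eq:T} at $x_k$ with a common $c_0$. They also cover the six operators for
which \eqref{eq:T} is verified in \cite[Section~4]{BGBS}: alternating projections,
Cimmino's method, 3PM, A3PM, SCCRM and product-space CRM.
\end{remark}

\section{Conclusion}

Convergence of the Halpern iteration and its norm-error rate both follow from the
single inequality \eqref{eq:key}. Its remainder is bounded above by $o(\alpha_k)$
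through compactness, and by $M\alpha_k^{1+p}$ under a H\"older error bound. The
feasibility rate is a separate fact, which one tangent line reduces to the same
comparison lemma. We have not addressed whether the exponents or the constants are
optimal.

\end{document}
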